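# Sharp Probing Requirements for Model-Free Stochastic LQR: A Fundamental Lemma for Quadratic Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy policy iteration for the linear-quadratic regulator (LQR) solves a regression that is quadratic in the state and the input. Its solvability is usually assumed once some probing noise has been added. We determine how much probing is needed. With $n$ states and $m$ inputs, the regression has $D=(n+m)(n+m+1)/2$ unknowns. In the time domain, we first show that $D$ steps of almost every probing sequence suffice for a given controllable plant. We then ask for one sequence that serves all controllable plants and all initial distributions. For $m\ge2$, almost every sequence of length $K$ does so if and only if $K\ge D+(m+1)n+n(n+1)/2+1$. Without noise, the threshold is $D+(m+1)n$. For $m=1$, we locate the stochastic threshold to within $2n-2$ steps. In the frequency domain, we show for $n+m\ge3$ that persistent excitation of a given plant takes exactly $n+m+1$ spectral lines. Exciting all plants takes exactly $m(n+1)$ lines if $m\ge2$, and $n+2$ if $m=1$.

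## 1. Introduction

Reinforcement learning computes controllers from data, and the LQR is the standard setting in which its methods can be analyzed exactly. Because the value function is quadratic, policy evaluation is a linear regression on quadratic functions of the state and the input. Convergence proofs, from [2] to the off-policy methods of [3,4], assume that this regression has full rank. In practice one adds a probing noise, often a sum of sinusoids, and checks the rank afterwards.

Li, Qin, Zheng, Wang and Kang [1] developed a model-free off-policy policy iteration (MF-OPPI) algorithm for plants with additive noise. Their implementation applies one probing signal to many trajectories and regresses on the averaged second moments. They observe that at least $D$ time steps are necessary and that the probing must make the regression solvable. They do not determine which signals achieve this. The averaging matters here. It removes the excitation that process noise supplies along a single trajectory, and it leaves a covariance transient that can cancel the effect of the probing.

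For linear regressors, such questions are well understood. The fundamental lemma of Willems et al. [5] gives a rank condition on the input under which the state-input vectors of every controllable plant span $\mathbb R^{n+m}$. Almost every input of length $(m+1)n+m$ satisfies it. Its converse is studied in [6], shortest online experiments in [7], and sufficient richness of signals in [8,9].

Less is known for nonlinear regressors. For noise-free LQR, the method of [10] avoids the difficulty by changing the regression so that [5] applies. Inputs for finite-memory Volterra filters are designed in [11], and inputs for several classes of nonlinear systems in [12]. The closest work is [13], which gives sufficient frequency conditions for exciting polynomial basis functions in continuous-time adaptive dynamic programming. To our knowledge, sharp counts for the quadratic regression are not available.

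This leaves two questions. How long must a probing signal be if it is chosen without knowledge of the plant? How many frequencies must it contain? Our contributions are as follows.

1. We show that the necessary count $D$ of [1] is also sufficient, for each controllable plant and almost every probing sequence (Theorem 1).
2. We find the length at which almost every sequence works for all plants and initial distributions simultaneously (Theorem 2). The result is exact for $m\ge2$, and a gap of $2n-2$ steps remains for $m=1$. The direct quadratic analogue of the rank condition in [5] turns out to be insufficient (Example 1).
3. We find the exact number of spectral lines needed for one plant and for all plants, and construct signals that attain these numbers (Theorems 3 and 4).

Counting parameters to obtain universal experiments is an established idea; see [14]. The obstacle here is that $K$ shifts of a quadratic equation can impose as few as $K/2$ conditions, as $y_ky_{k-1}=0$ shows. Choosing frequencies with distinct sums is also an established idea [13,15].

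Section 2 formulates the problem. Sections 3 and 4 treat the time and frequency domains. Section 5 gives examples, and Section 6 concludes. Theorem 2 is proved in Appendix A.

*Notations:* $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices. A prime denotes transposition without conjugation. We write $d=n+m$ and $D=d(d+1)/2$. For $P\in\mathbb S^d$, $P_{11}$ is its leading $n\times n$ block. "Almost every" refers to Lebesgue measure.

## 2. Problem Formulation and Preliminaries

Consider the plant and behavior policy
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=F^0x_k+e_k. \tag{1}$$
The noises $w_k\sim\mathcal N(0,W)$ are independent of each other and of $x_0$. The gain $F^0$ and the covariance $W$ are given. The probing sequence $e_k\in\mathbb R^m$ is the same on every trajectory. If it is generated randomly, it is drawn once and then held fixed.

Put $M=A+BF^0$. The mean $\mu_k$ and covariance $C_k$ of $x_k$ satisfy
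$$\mu_{k+1}=M\mu_k+Be_k,\qquad C_{k+1}=MC_kM'+W. \tag{2}$$
With $v_k=[\mu_k'\ e_k']'$, the second moment of $(x_k,e_k)$ is
$$S_k=v_kv_k'+\operatorname{diag}(C_k,0).$$

**Assumption 1.** The pair $(A,B)$ is controllable, $M$ is Schur stable, and one of the following holds.

1. *Stochastic case:* $W\succ0$, and $C_0\succeq0$ is arbitrary. We set $\tau=n(n+1)/2+1$.
2. *Noise-free case:* $W=C_0=0$. We set $\tau=0$.

An *instance* is a tuple $(A,B,\mu_0,C_0)$ satisfying Assumption 1.

For a stabilizing target gain $F$, MF-OPPI solves linear equations for $X\in\mathbb S^n$, $X_1\in\mathbb R^{m\times n}$ and $X_2\in\mathbb S^m$. Row $k$ of its regression matrix $\Psi$, for $0\le k<K$, represents the functional
$$\begin{aligned}
&\mathbb E[x_k'Xx_k-\gamma x_{k+1}'Xx_{k+1}]+\gamma\operatorname{Tr}(XW)\\
&\quad+\gamma\,\mathbb E\big[(u_k-Fx_k)'\big(2X_1x_k+X_2(u_k+Fx_k)\big)\big],
\end{aligned}\tag{3}$$
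where $\gamma\in(0,1)$ is the discount factor.

**Lemma 1.** After an invertible linear change of the unknowns, row $k$ of $\Psi$ is the functional $P\mapsto\operatorname{Tr}(PS_k)$ on $\mathbb S^d$. Hence, for every stabilizing $F$, the matrix $\Psi$ has full column rank if and only if no nonzero $P$ satisfies
$$v_k'Pv_k+\operatorname{Tr}(P_{11}C_k)=0,\qquad 0\le k<K. \tag{4}$$

**Proof.** Expression (3) is the expectation at $(x_k,u_k)$ of the quadratic form
$$x'Xx-\gamma(Ax+Bu)'X(Ax+Bu)+\gamma(u-Fx)'\big(2X_1x+X_2(u+Fx)\big).$$
Suppose this form vanishes. Setting $u=Fx$ gives $X=\gamma(A+BF)'X(A+BF)$, so $X=0$. The terms quadratic in $u$ then give $X_2=0$, and the mixed terms give $X_1=0$. The map from the $D$ unknowns to quadratic forms is therefore bijective. So is the substitution $u=F^0x+e$. ∎

Controllability cannot be weakened to stabilizability. For an uncontrollable plant with $\mu_0=0$, some $\ell\ne0$ satisfies $\ell'\mu_k=0$ for all $k$. The product of $\ell'x$ with a component of $e$ then solves (4), whatever the noise.

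We call $(e_0,\dots,e_{K-1})$ *universal* if $\Psi$ has full column rank for every instance. We call an infinite sequence *persistently exciting* (PE) for an instance if
$$\liminf_{K\to\infty}\lambda_{\min}(K^{-1}\Psi'\Psi)>0.$$

**Problem 1.** Find the least length at which almost every sequence gives full rank, and the least number of spectral lines of a PE signal. Do this both for a given instance and for all instances simultaneously.

We use the following classical canonical forms.

**Lemma 2** ([16,17]). Let $(M,B)$ be controllable, with controllability indices $n_1,\dots,n_m\ge0$ summing to $n$.

1. In suitable state coordinates, all entries of $M$ and $B$ are $0$ or $1$, except for at most
$$p=\sum_{a,b=1}^m\min(n_a,n_b+1)\le mn$$
entries.
2. There is an invertible matrix $T$, over the field generated by the entries of $M$ and $B$, such that
$$v_k=T\eta_k,\qquad \eta_k=\big(y_a(k-i)\big)_{1\le a\le m,\ 0\le i\le n_a} \tag{5}$$
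is a bijection between mean trajectories of length $K$ and arbitrary values of the $mK+n$ variables $y_a(j)$, $-n_a\le j<K$. Moreover, $\mu_0=0$ exactly when $y_a(j)=0$ for all $j<0$.

Statement 2 is the Brunovský form. For the count in statement 1, let $B_a$ be the columns of $B$, and scan $B,MB,\dots$ to select the basis $M^iB_a$, $i<n_a$. The pair is determined by the expansions of the vectors $M^{n_b}B_b$. Each such expansion involves only basis vectors with $i\le n_b$.

We will also use a special family of trajectories. Given a scalar sequence $y_j$, set
$$y_a(j)=y_{j-o_a},\qquad o_a=\sum_{b<a}(n_b+1). \tag{6}$$
Then $\eta_k=(y_k,y_{k-1},\dots,y_{k-d+1})$.

## 3. Time-Domain Design

### 3.1 Probing a Given Plant

**Theorem 1.** For every instance, $\Psi$ is invertible for almost every probing sequence of length $K=D$.

**Proof.** The determinant of the system (4) is a polynomial of degree at most $2D$ in the entries of $e$. Its homogeneous part of degree $2D$ is the determinant obtained when $\mu_0=0$ and $C_k=0$. It suffices to show that this part is nonzero.

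Use (6) with $y_j=0$ for $j<0$. We must make the matrix
$$[y_{k-i}y_{k-j}],\qquad 0\le k<D,\quad 0\le i\le j<d,$$
invertible. For $j\ge0$, put $y_j=\varepsilon^{\Lambda j^2+j^3}$ with $\Lambda$ large. Apart from terms depending only on the row or only on the column, the exponent of a nonzero entry is
$$-(2\Lambda k+3k^2)(i+j)+3k(i^2+j^2). \tag{7}$$

Minimize the sum of (7) over all bijections between rows and columns. For large $\Lambda$, the rearrangement inequality forces $i+j$ to be nondecreasing in $k$. This determines $i+j$ as a function of $k$. Columns with equal $i+j$ have distinct values of $i^2+j^2$, and these must occur in decreasing order. The minimizer is therefore unique.

This minimizer assigns column $(i,j)$ to a row $k\ge i+j$, since every smaller sum occurs earlier. Thus it uses no zero entry, and its term dominates the determinant as $\varepsilon\downarrow0$. ∎

### 3.2 Universal Probing

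The exceptional set in Theorem 1 depends on the instance. In view of [5], one might expect universality to follow when the products of delayed inputs are linearly independent. This is false, however many delays are used.

**Example 1.** Let $n=m=1$, $M=\lambda\in(0,1)$, $B=1$ and $C_0=W/(1-\lambda^2)$. Choose a sequence $\mu_k\in\{-1,1\}$ containing every finite sign pattern, and put $e_k=\mu_{k+1}-\lambda\mu_k$. The forms $x^2$ and $(\lambda x+e)^2$ both have constant expectation. A nonzero combination of them solves (4) for every $K$.

Now suppose that a polynomial $g$ of degree at most two satisfies $g(e_k,\dots,e_{k+j})=0$ for all $k$. Expressed in the variables $\mu_0,\dots,\mu_{j+1}$, it vanishes on the sign cube, so it equals $\sum_i\kappa_i(\mu_i^2-1)$. It is also invariant under translation along $(1,\lambda,\dots,\lambda^{j+1})$. Hence every $\kappa_i$ is zero, and $g=0$. The input satisfies no quadratic recurrence, yet the regression is always singular.

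Universal sequences nevertheless exist, and they can be short. Define
$$K^*=D+(m+1)n+\tau. \tag{8}$$

**Theorem 2 (Universal Probing).**

1. Suppose that $m\ge2$ and $K\ge K^*$, or that $m=1$ and $K\ge K^*+2n-2$. Then every sequence of length $K$ whose entries are algebraically independent over $\mathbb Q$ is universal. In particular, almost every sequence is universal.
2. Suppose that $K<K^*$. In the stochastic case, and in the noise-free case with $m\ge2$, the non-universal sequences contain a nonempty open set.

**Proof.** See Appendix A. ∎

Thus, for $m\ge2$, a Gaussian white sequence is universal with probability one exactly when $K\ge K^*$. The excess over $D$ has three sources: $mn$ steps for the unknown plant, $n$ for the initial mean, and $\tau$ for the covariance sequence.

Under statement 1, the non-universal sequences form a semialgebraic null set and hence lie in an algebraic hypersurface. Universal sequences with rational entries are therefore dense.

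## 4. Frequency-Domain Design

In this section $d\ge3$. A *multisine with $L$ lines* is a real sequence
$$e_k=\sum_{j=1}^L\alpha_jz_j^k,$$
where the $z_j$ are distinct points of the unit circle and $0\ne\alpha_j\in\mathbb C^m$. The set of pairs $(z_j,\alpha_j)$ is closed under conjugation. We call the lines *nonresonant* if $z_iz_j=z_{i'}z_{j'}\ne1$ implies $\{i,j\}=\{i',j'\}$. For every $L$, such lines are obtained from $\lfloor L/2\rfloor$ generic conjugate pairs, together with $z=1$ when $L$ is odd.

Define
$$V(z)=\begin{bmatrix}(zI-M)^{-1}B\\ I_m\end{bmatrix},\qquad \phi_j=V(z_j)\alpha_j.$$
Since $M$ is stable, $C_k$ tends to a limit $C_\infty\succeq0$, and
$$\operatorname{Tr}(PS_k)=\sum_{i,j}\phi_i'P\phi_j\,(z_iz_j)^k+\operatorname{Tr}(P_{11}C_\infty)+o(1). \tag{9}$$
The limiting mean square of (9) is the sum of the squared moduli of the coefficients of its distinct exponentials. By Lemma 1, the signal is PE exactly when these coefficients cannot all vanish for $P\ne0$. For nonresonant lines, their vanishing means
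$$\phi_i'P\phi_j=0\quad\text{whenever }z_iz_j\ne1, \tag{10}$$
$$\sum_j\bar\phi_j'P\phi_j+\operatorname{Tr}(P_{11}C_\infty)=0. \tag{11}$$

### 4.1 Probing a Given Plant

**Theorem 3.** Fix an instance. No multisine with at most $d$ lines is PE. Any $d+1$ nonresonant lines give a PE signal for almost every choice of amplitudes, and for all nonzero amplitudes if $m=1$.

**Proof.** Conjugate exponentials in (9) have conjugate coefficients. The number of real linear conditions on $P$ is therefore at most the number of distinct products $z_iz_j$. This number is less than $D$ if $L<d$. It is also less than $D$ if $L=d\ge3$, because at least two unordered pairs then have product $1$.

Let $L=d+1$. Taking $y_k=z_j^k$ in (6) shows that the amplitudes can be chosen so that
$$\phi_j=T(1,z_j^{-1},\dots,z_j^{-(d-1)})'.$$
Any $d$ of these vectors are independent, by the Vandermonde determinant. The same then holds for almost all amplitudes, and for all nonzero amplitudes when $m=1$. By (10), each $P\phi_i$ is annihilated by $d$ independent vectors. Hence $P\phi_i=0$ for all $i$, and $P=0$. ∎

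### 4.2 Universal Probing

For $m\ge2$, we use the following construction.

> **Algorithm 1: Universal multisine**
>
> 1. Choose $L=m(n+1)$ nonresonant lines, closed under conjugation, such that $z_j^{n+1}$ is nonreal whenever $z_j\ne1$.
> 2. Set $\psi_j=(1,z_j^{n+1},\dots,z_j^{(m-1)(n+1)})'$.
> 3. Determine the amplitudes from
> $$\sum_jz_j^k\alpha_j\psi_j'=\begin{cases}0,&0\le k<n,\\ I_m,&k=n.\end{cases} \tag{12}$$
> 4. Return $e_k=\sum_j\alpha_jz_j^k$.

System (12) has a Vandermonde coefficient matrix. Its solution is unique and therefore respects conjugation.

**Theorem 4.** The least number of lines of a multisine that is PE for every instance is $n+2$ if $m=1$, and $m(n+1)$ if $m\ge2$. Algorithm 1 attains the latter number.

**Proof.** The case $m=1$ follows from Theorem 3. Let $m\ge2$.

*Necessity.* If $L<m(n+1)$, some nonzero real polynomial row $N(z)$ of degree at most $n$ satisfies $N(z_j)\alpha_j=0$ for all $j$. Choose distinct $\lambda_1,\dots,\lambda_n\in(0,1)$ with $N(\lambda_i)\ne0$, and expand
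$$\frac{N(z)}{\prod_i(z-\lambda_i)}=N_\infty+\sum_i\frac{b_i'}{z-\lambda_i}.$$
Let $M=\operatorname{diag}(\lambda_i)$ and let $B$ have the nonzero rows $b_i'$. This pair is controllable. The row $\ell'=[1\ \cdots\ 1\ \ N_\infty]$ annihilates every $\phi_j$. If $g$ is the last coordinate vector of $\mathbb R^d$, then $P=\ell g'+g\ell'$ is nonzero and has $P_{11}=0$. All coefficients in (9) vanish for this $P$.

*Sufficiency.* Fix an instance and use Algorithm 1. Let $\mathcal A$ and $\mathcal C$ be the square matrices whose $j$-th columns stack $z_j^k\alpha_j$ and $z_j^k\psi_j$, respectively, for $0\le k\le n$. By (12), $\mathcal A\mathcal C'$ is block anti-triangular with identity blocks on its antidiagonal. Thus $\mathcal A$ is invertible, and in particular every $\alpha_j$ is nonzero.

Put $\chi(z)=\det(zI-M)$ and $U(z)=\chi(z)V(z)$. This is a polynomial matrix of degree at most $n$. If $\ell'\phi_j=0$ for all $j$, invertibility of $\mathcal A$ gives $\ell'U\equiv0$, and controllability gives $\ell=0$. Hence the $\phi_j$ span $\mathbb C^d$.

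We claim that they still span after any one nonreal line $z_i$ is deleted. Otherwise some $\ell$ satisfies $\ell'\phi_i=1$ and $\ell'\phi_j=0$ for $j\ne i$. The vector $\bar\ell$ does the same for the conjugate line. Let $\lambda$ be an eigenvalue of $M$. The adjugate of $\lambda I-M$ has rank at most one, and so does $U(\lambda)$. Thus, for some $(\kappa_1,\kappa_2)\ne0$,
$$N(z)=\frac{(\kappa_1\ell+\kappa_2\bar\ell)'U(z)}{z-\lambda}$$
is a polynomial row of degree less than $n$. By (12),
$$0=\sum_jN(z_j)\alpha_j\psi_j'=\kappa_1\frac{\chi(z_i)}{z_i-\lambda}\psi_i'+\kappa_2\frac{\chi(\bar z_i)}{\bar z_i-\lambda}\bar\psi_i'.$$
Both fractions are nonzero because $M$ is stable. The vectors $\psi_i$ and $\bar\psi_i$ are independent because $z_i^{n+1}$ is nonreal. This contradiction proves the claim.

Now let $P$ satisfy (10) and (11). The claim gives $P\phi_j=0$ for every nonreal line. If all lines are nonreal, then $P=0$. Otherwise the only remaining line is $z=1$, so $P$ has rank at most one and is semidefinite. The terms in (11) then have the same sign and must all vanish. Hence $P$ annihilates the remaining vector too, and $P=0$. ∎

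**Corollary 1.** If a multisine with $L$ lines is PE for an instance, then any $\binom{n+L+1}{2}+1$ consecutive rows of $\Psi$ have full column rank.

**Proof.** The multisine is generated by a real autonomous linear system of order $L$. The joint second moment of its state and $x_k$ obeys an affine recursion on $\mathbb S^{n+L}$. Thus $\operatorname{Tr}(PS_k)$ satisfies a monic linear recurrence of the stated order. If it vanishes on that many consecutive steps, it vanishes thereafter, and PE gives $P=0$. ∎

## 5. Examples

**Example 2.** The probing signal used in [1] is
$$e_k=0.2\sin(1.009k)+\cos^2(0.538k)+\sin(0.9k)+\cos(100k).$$
It has nine lines, at the frequencies $0,\pm0.9,\pm1.009,\pm1.076,\pm100$. Their nonzero pairwise sums are distinct rational numbers, so they are also distinct modulo $2\pi$. By Theorem 3, this signal is PE for every single-input instance with $2\le n\le7$, and for none with $n\ge8$.

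The simulation in [1] has $n=2$, $m=1$ and $K=20$. For almost every sequence, six steps suffice for that plant, and sixteen suffice for all plants of that size. At thirteen steps, an open set of sequences is not universal.

**Example 3.** If the $L$ signed frequencies are equally spaced, there are at most $2L-1$ distinct products in (9). Persistent excitation then requires $L\ge(D+1)/2$. For $n=20$ and $m=1$, this means at least 116 lines, whereas 22 nonresonant lines work for every instance.

## 6. Conclusion

The rank condition of off-policy policy iteration can be guaranteed by the choice of the probing signal alone. We have determined the required number of spectral lines and, for two or more inputs, the exact length at which almost every sequence is universal.

Three points remain open. The exact length for a single input is undetermined in general. Specially constructed universal sequences might be shorter than $K^*$. Finally, our results concern exact moments and do not bound the conditioning of $\Psi$, which governs how many trajectories must be averaged.

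## Appendix A. Proof of Theorem 2

### A.1 Proof of Statement 1

We use four standard facts [18,19].

- **(F1)** A point of an $s$-dimensional variety defined over a field has transcendence degree at most $s$ over that field.
- **(F2)** Replacing polynomials by their top-degree homogeneous parts, or by their leading monomials, cannot decrease the dimension of their complex zero set.
- **(F3)** The dimension of the complex zero set of homogeneous polynomials is Zariski upper semicontinuous in their coefficients.
- **(F4)** If two algebraic cones in $\mathbb C^D$ meet only at the origin, their dimensions sum to at most $D$.

Suppose that $e$ has algebraically independent entries and that (4) holds for some instance and some $P\ne0$. We will bound $K$ from above. In the coordinates of Lemma 2, (4) becomes
$$q(\eta_k)=c_k,\qquad 0\le k<K, \tag{A.1}$$
where $q(\eta)=\eta'T'PT\eta$ and $c_k=-\operatorname{Tr}(P_{11}C_k)$. Scale $P$ so that one coefficient of $q$ equals $1$.

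Write $\operatorname{td}$ for transcendence degree, over $\mathbb Q$ unless indicated otherwise. The field $\mathbb F_0$ generated by the entries of $M$ and $B$ has $\operatorname{td}\mathbb F_0\le p$.

In the stochastic case, $c_k$ satisfies a monic recurrence of order $\tau$ over $\mathbb F_0$. Its polynomial is $z-1$ times the characteristic polynomial of $C\mapsto MCM'$ on $\mathbb S^n$. In the noise-free case, $c_k=0$. In both cases, adjoining all $c_k$ gives a field $\mathbb F_1$ with $\operatorname{td}\mathbb F_1\le p+\tau$. The $mK$ entries of $e$ lie in $\mathbb F_0(y)$, so
$$mK\le p+\tau+\operatorname{td}(q)+\operatorname{td}\big(y/\mathbb F_1(q)\big). \tag{A.2}$$

Call a complex quadratic form $q$ *regular* if the equations $q(\eta_k)=0$, $0\le k<K$, define a variety of codimension $K$ in $\mathbb C^{mK+n}$.

**Lemma 3.** The irregular forms constitute an algebraic cone, defined over $\mathbb Q$, of dimension at most $\beta=\sum_a\binom{n_a+1}{2}$.

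**Proof.** They form such a cone by (F3). Let $\mathcal L$ be the span of all squares $y_a(-i)^2$ and all products $y_a(-i)y_b(-j)$ with $a\ne b$. Its codimension is $\beta$.

Order the variables by time and then by the index $a$, and use the resulting lexicographic order. If $0\ne q\in\mathcal L$, the leading monomials of the $q(\eta_k)$ are the time shifts of one such square or product. They are pairwise coprime, so $q$ is regular by (F2). Now apply (F4). ∎

*Case 1: $q$ is regular.* By (F2), the solution set of (A.1) has dimension at most $mK+n-K$. Using (F1), (A.2) and $\operatorname{td}(q)\le D-1$, we obtain
$$K\le p+\tau+D-1+n\le K^*-1.$$

*Case 2: $q$ is irregular.* Lemma 3 and the normalization of $q$ give $\operatorname{td}(q)\le\beta-1$.

Let $k-i$ be the latest time occurring in $q(\eta_k)$. Suppose a term of $q(\eta_k)$ had both factors at that time. Whatever the earlier values, the $k$-th equation would then be a nontrivial condition on the variables of time $k-i$. This would make $q$ regular.

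Consequently, some $y_a(k-i)$ occurs linearly, and its coefficient $\ell(\eta_k)$ is a nonzero linear form in variables of earlier times. There are at most $n$ such variables in $\eta_k$. Let $f$ be the number of indices $k<K$ with $\ell(\eta_k)=0$ on our trajectory. At each of the other indices, (A.1) can be solved for $y_a(k-i)$. Eliminating these variables in time order gives
$$\operatorname{td}\big(y/\mathbb F_1(q)\big)\le mK+n-K+f. \tag{A.3}$$

We bound $f$ by a second count. The $f$ linear equations $\ell(\eta_k)=0$ have distinct leading variables, so they are independent. Up to scaling, $\ell$ has transcendence degree at most $n-1$. Since the entries of $e$ lie in $\mathbb F_0(y)$,
$$mK\le p+(n-1)+(mK+n-f).$$
Thus $f\le p+2n-1$. Together with (A.2) and (A.3), this yields
$$K\le2p+\beta+3n-2+\tau. \tag{A.4}$$

If $m=1$, then $p=n$ and $\beta=D-n-1$, so (A.4) reads $K\le K^*+2n-3$.

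Let $m\ge2$, and put
$$\delta=mn-p=\sum_{a,b}\max(n_a-n_b-1,0).$$
Subtracting the right side of (A.4) from $K^*-1$ gives
$$\Delta=\sum_{a<b}n_an_b+\binom{m+1}{2}+2\delta-2n+1.$$
It remains to show that $\Delta\ge0$. Relabel so that $n_1$ is the largest index, and put $\bar n=n-n_1$.

If $n_1=1$, then $m\ge n$, and $\Delta\ge\binom n2+\binom{n+1}2-2n+1=(n-1)^2$. If $n_1\ge2$, then
$$\Delta\ge(n_1-2)(\bar n-2)+2\max(n_1-\bar n-1,0).$$
The right side is nonnegative for $\bar n\ge2$. It equals $n_1-2$ for $\bar n=1$, and $2$ for $\bar n=0$. Hence $K\le K^*-1$.

In every case, the bound on $K$ contradicts the hypothesis of statement 1. ∎

### A.2 Proof of Statement 2

It suffices to treat $K=K^*-1$, since truncation preserves failure and maps open sets to open sets. We construct a family of pairs (instance, $P$) with exactly $K$ parameters. We then find a solution of (4) at which the Jacobian with respect to these parameters is invertible.

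**Step 1: Parameters.** Write $e_k=(\hat e_k,\tilde e_k)\in\mathbb R\times\mathbb R^{m-1}$. Let $h=(1,\dots,1)'\in\mathbb R^n$ and $b=h/n$, and take
$$M=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad B=[b\ \ \tilde B].$$
Fix the entry of $P$ that multiplies $\hat e^2$ at $1$.

In the stochastic case, take the noise covariance to be $\varrho I$ with $\varrho>0$. This is allowed because a change of state coordinates turns $\varrho I$ into the prescribed $W$ and preserves the solvability of (4). In those coordinates we set $A=M-BF^0$.

The parameter vector is
$$\theta=(P,\lambda,\tilde B,\mu_0,C_0,\varrho),$$
with the last two components omitted in the noise-free case. Its dimension is $D-1+mn+n+\tau=K$. Denote the left side of (4) by $r_k(\theta,e)$, for all $k\ge0$.

**Step 2: A family of solutions.** Choose $\lambda_i\in(0,1)$ so that the products $\lambda_i\lambda_j$, $i\le j$, are distinct. Set $\tilde B=0$. In the stochastic case, set $\varrho=1$ and $C_0=C=(I-M^2)^{-1}$, so that $C_k=C$ for all $k$. In the noise-free case, put $C=0$. Let $P$ represent the form
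$$(h'Mx+\hat e)^2-(h'x)^2-\|\tilde e\|^2.$$
In this subsection write $y_k=h'\mu_k$. Then
$$r_k=y_{k+1}^2-y_k^2-\|\tilde e_k\|^2-\omega, \tag{A.5}$$
where $\omega=n$ in the stochastic case and $\omega=0$ otherwise.

For any $\mu_0$ with $y_0>0$ and any $\tilde e_0,\tilde e_1,\dots$, all $r_k$ vanish if we choose
$$y_k=\Big(y_0^2+\sum_{j<k}\|\tilde e_j\|^2+k\omega\Big)^{1/2},\qquad \hat e_k=y_{k+1}-h'M\mu_k. \tag{A.6}$$
The mean then satisfies
$$\mu_{k+1}=M_0\mu_k+by_{k+1},\qquad M_0=(I-bh')M. \tag{A.7}$$
The pair $(M_0,b)$ is controllable. The range of $M_0$ is $h^\perp$, and its kernel is spanned by $M^{-1}b\notin h^\perp$. Hence $M_0$ is invertible on $h^\perp$.

Let $\mathbb K$ be the function field generated over $\mathbb R$ by the entries of $\mu_0$, all $\tilde e_j$, and all $y_j$ in (A.6). Let $\mathbb K_t$ be the subfield generated by $\mu_0,\tilde e_0,\dots,\tilde e_{t-1},y_1,\dots,y_t$.

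Since $m\ge2$ or $\omega>0$, each radicand in (A.6) with $k\ge1$ is a sum of squares of at least two linearly independent affine functions. The radicands are therefore irreducible real polynomials, and no two are proportional. It follows that the products of distinct $y_k$, $k\ge1$, are linearly independent over $\mathbb R(\mu_0,\tilde e_0,\tilde e_1,\dots)$.

**Step 3: A rank deficiency persists.** This step adapts the usual stabilization argument for observability matrices. Let $J_k\in\mathbb K^{1\times K}$ be the row $\partial r_k/\partial\theta$, computed with $e$ fixed and then evaluated on (A.6).

The Jacobian of $\mu_0\mapsto\mu_1$ along (A.6) is $M_0+(y_0/y_1)bh'$. It is invertible because $b\notin h^\perp$ and $h'M^{-1}b\ne0$. The time shift
$$(\mu_0,\tilde e_0,\tilde e_1,\dots)\mapsto(\mu_1,\tilde e_1,\tilde e_2,\dots)$$
therefore induces a field endomorphism $\sigma$ of $\mathbb K$. Advancing time replaces $(\mu_0,C_0)$ by $(\mu_1,C_1)$ in $\theta$, and it preserves the family in Step 2. If $\mathcal T$ is the Jacobian of this parameter update at fixed $e_0$, the chain rule gives
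$$J_{k+1}=\sigma(J_k)\mathcal T. \tag{A.8}$$

Suppose that $J_0,\dots,J_{K-1}$ are dependent over $\mathbb K$. Then some $J_t$ with $t<K$ is a combination of the preceding rows. By (A.8) and induction, every $J_k$ lies in the span of $J_0,\dots,J_{t-1}$. These $t$ rows have entries in $\mathbb K_t$. Hence there is a nonzero variation $\dot\theta\in\mathbb K_t^K$ such that $J_k\dot\theta=0$ for all $k\ge0$.

**Step 4: No such variation exists.** We use dots for the induced variations. They satisfy
$$\dot\mu_{k+1}=M\dot\mu_k+\dot M\mu_k+\dot{\tilde B}\tilde e_k$$
and
$$J_k\dot\theta=v_k'\dot Pv_k+2y_{k+1}h'M\dot\mu_k-2y_kh'\dot\mu_k+s_k, \tag{A.9}$$
where $s_k=\operatorname{Tr}(\dot P_{11}C+P_{11}\dot C_k)\in\mathbb K_t$.

For $k\ge t$, regard (A.9) as a polynomial of degree at most two over $\mathbb K_t$ in the indeterminates
$$y_{t+1},\dots,y_{k+1},\ \tilde e_t,\dots,\tilde e_k.$$
These are invertible affine coordinates for the unconstrained inputs $e_t,\dots,e_k$. Subtract multiples of the polynomials (A.5) to remove the squares of the indeterminates $y_j$. The remainder is multilinear in the $y_j$ and vanishes on (A.6), so it is zero by Step 2. Thus
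$$J_k\dot\theta=\sum_{j=t}^k\kappa_{kj}r_j,\qquad \kappa_{kj}\in\mathbb K_t, \tag{A.10}$$
as a polynomial identity. In particular, (A.9) has no linear terms and no products of distinct indeterminates.

*The plant and the mean.* Take the coefficient of the first power of $y_{k+1}$ in (A.9), at $\tilde e_k=0$. This gives
$$h'M\dot\mu_k=g'\mu_k$$
for all $k\ge t$ and all inputs from time $t$ on, where $g$ depends only on $\dot P$. Comparing the transfer functions from $\tilde e$ and from $\hat e$ yields
$$h'M(zI-M)^{-1}\dot{\tilde B}=0,\qquad
\sum_i\frac{\lambda_i\dot\lambda_i}{(z-\lambda_i)^2}=\sum_i\frac{g_i}{z-\lambda_i}.$$
Hence $\dot{\tilde B}=0$, $\dot\lambda=0$ and $g=0$. Then $h'M^{k+1}\dot\mu_0=0$ for all $k\ge t$, so $\dot\mu_0=0$ and every $\dot\mu_k$ vanishes.

*The quadratic form.* By the normalization of $P$, the coefficient of $y_{k+1}^2$ in (A.9) is zero. Thus $\kappa_{kk}=0$, and (A.10) does not depend on $e_k$. For $k\ge t+n$, controllability makes $\mu_k$ arbitrary, so $\dot P=\operatorname{diag}(Z,0)$.

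By (A.7), the absence of mixed products gives
$$(M_0^ib)'Z(M_0^jb)=0\qquad\text{for all }i\ne j.$$
For each $i$, the vectors $M_0^jb$ with $j>i$ span $h^\perp$. The vectors $M_0^ib$ span the whole space. Therefore $Z$ vanishes on $h^\perp$, and $Z=\zeta hh'$ for some $\zeta\in\mathbb K_t$.

On the trajectory (A.6), we now have
$$\zeta y_k^2+s_k=0\qquad\text{for all }k. \tag{A.11}$$
If $m\ge2$, then $y_k^2\notin\mathbb K_t$ for $k>t$, so $\zeta=0$. In the noise-free case this already gives $\dot\theta=0$.

*The covariances.* In the stochastic case,
$$\dot C_k=\dot\varrho\,C+M^k(\dot C_0-\dot\varrho\,C)M^k.$$
Thus $s_k$ is a combination of the sequences $1$ and $(\lambda_i\lambda_j)^k$. These sequences and the sequence $k$ are linearly independent. If $m=1$, then $y_k^2=y_0^2+kn$, so (A.11) again gives $\zeta=0$.

We are left with $\operatorname{Tr}(P_{11}\dot C_k)=0$ for all $k$. The constant term is $-n\dot\varrho$, so $\dot\varrho=0$. Every entry $\lambda_i\lambda_j-1$ of $P_{11}$ is nonzero, so the remaining terms give $\dot C_0=0$. Hence $\dot\theta=0$, a contradiction.

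**Step 5: Conclusion.** The determinant with rows $J_0,\dots,J_{K-1}$ is a nonzero analytic function. Choose a real trajectory (A.6) at which it does not vanish. By the implicit function theorem, every nearby probing sequence satisfies $r_0=\dots=r_{K-1}=0$ for some nearby $\theta$. Stability and controllability persist, as do $C_0\succ0$ and $\varrho>0$ in the stochastic case. The normalization keeps $P$ nonzero. By Lemma 1, none of these sequences is universal. ∎

## References

[1] M. Li, J. Qin, W. X. Zheng, Y. Wang, Y. Kang (2021). Model-free design of stochastic LQR controller from reinforcement learning and primal-dual optimization perspective. arXiv:2103.09407.

[2] S. J. Bradtke, B. E. Ydstie, A. G. Barto (1994). Adaptive linear quadratic control using policy iteration. *American Control Conference*.

[3] Y. Jiang, Z.-P. Jiang (2012). Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics. *Automatica*, 48(10).

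[4] B. Kiumarsi, F. L. Lewis, Z.-P. Jiang (2017). $H_\infty$ control of linear discrete-time systems: Off-policy reinforcement learning. *Automatica*, 78.

[5] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4).

[6] A. Shakouri, H. J. van Waarde, M. K. Camlibel (2025). A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs. *IEEE Control Systems Letters*, 9.

[7] M. K. Camlibel, H. J. van Waarde, P. Rapisarda (2024). The shortest experiment for linear system identification. arXiv:2407.12509.

[8] S. Boyd, S. S. Sastry (1986). Necessary and sufficient conditions for parameter convergence in adaptive control. *Automatica*, 22(6).

[9] M. Borghesi et al. (2025). On sufficient richness for linear time-invariant systems. arXiv:2502.04062.

[10] V. G. Lopez, M. Alsalti, M. A. Müller (2023). Efficient off-policy Q-learning for data-based discrete-time LQR problems. *IEEE Transactions on Automatic Control*, 68(5).

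[11] R. D. Nowak, B. D. Van Veen (1994). Random and pseudorandom inputs for Volterra filter identification. *IEEE Transactions on Signal Processing*, 42(8).

[12] M. Alsalti, V. G. Lopez, M. A. Müller (2023). On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems. *IEEE Control Systems Letters*, 7.

[13] P. Karg, F. Köpf, C. A. Braun, S. Hohmann (2023). Excitation for adaptive optimal control of nonlinear systems in differential games. *IEEE Transactions on Automatic Control*, 68(1).

[14] E. D. Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12.

[15] S. Boyd, Y. S. Tang, L. O. Chua (1983). Measuring Volterra kernels. *IEEE Transactions on Circuits and Systems*, 30(8).

[16] V. M. Popov (1972). Invariant description of linear, time-invariant controllable systems. *SIAM Journal on Control*, 10(2).

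[17] P. Brunovský (1970). A classification of linear controllable systems. *Kybernetika*, 6(3).

[18] D. Cox, J. Little, D. O'Shea (2015). *Ideals, Varieties, and Algorithms*, 4th ed. Springer.

[19] I. R. Shafarevich (2013). *Basic Algebraic Geometry 1*, 3rd ed. Springer.
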